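# Greedy Adaptive Critics for LQR Problems: Almost Sure Convergence for Every Exciting Sampling Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A greedy adaptive critic learns from one sample at a time and always treats its current estimate as optimal. Landelius and Knutsson argued that four such critics, HDP, DHP, ADHDP and ADDHP, converge in the mean on linear quadratic regulation (LQR) problems whenever the sample covariance is positive definite. Their proof covers only an averaged recursion with identity covariance. We show that for other covariances this recursion can diverge at every step length.

The remedy proposed here is to apply the usual correction, with the opposite sign, to the *inverse* of the critic matrix. With a clipping safeguard and a self-tuning scalar gain, all four critics then converge almost surely at a geometric rate, and also in the mean. This holds for every stabilizable and observable problem, every initial matrix and every positive definite covariance. Neither a stabilizing feedback nor a bound on the solution has to be known. The learner stores one symmetric matrix and one scalar.

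We also treat data from a single trajectory, noisy targets and singular value functions. Finally, we prove that the inverse is essentially the only parameterization of the value function that is stable for all LQR problems and all positive definite gain matrices.

## 1 Introduction

LQR is the simplest problem with continuous states on which a reinforcement learning algorithm should provably find the optimal controller. The first such proofs concerned policy iteration, in which each policy is evaluated before it is improved [Bradtke et al., 1994]. Landelius and Knutsson turned to greedy iteration, which has a single loop [Landelius and Knutsson, 1996]. Their Theorems B.1 and B.2 show that a relaxed Riccati recursion converges from the zero matrix.

Two steps separate that recursion from the learning algorithms. An expectation is moved through the nonlinear Riccati map, and the sample covariance is replaced by the identity. The first step is not justified. The second rests on their eq. 73, which commutes a diagonal matrix with an orthogonal one, and its conclusion is false (section B.1 below).

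Later results avoid the covariance or add assumptions. Least squares methods cancel it by solving a regression at each stage [Al-Tamimi et al., 2007, Krauth et al., 2019]. Geometric rates are known for exact matrix backups, both for value iteration [Lee, 2022] and for a single loop actor-critic [Na and Lee, 2026]. Du, Meng and Zhang prove almost sure convergence for systems with random parameters, but each of their updates observes the complete system and cost matrices [Du et al., 2022]. Among single sample methods, Szita and Lőrincz state an on-policy result that needs an initial critic above the optimum and a bound on the Euclidean norm of a closed loop matrix [Szita and Lőrincz, 2003]. The actor-critic analysis in [Chen et al., 2024] assumes that the feedback remains uniformly stabilizing.

Outside LQR, bootstrapped critics are well known to diverge [Baird, 1995, Fairbank and Alonso, 2012]. The usual responses are to restrict the sampling policy [Melo et al., 2008], or to add a second set of weights [Maei et al., 2010], a matrix gain [Devraj and Meyn, 2017] or a target network [Zhang et al., 2021].

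We show that LQR needs none of these. Our main result, theorem B.1, gives global, almost sure, geometric convergence of the sampled recursion itself, for every positive definite covariance. We know of no earlier result of this kind for a greedy single sample critic with one parameter matrix. The proof rests on the following property of the Bellman map $T$ and its fixed point $W^*$:

$$\operatorname{tr}\big[(W^{-1}-W^{*-1})(T(W)-W)\big]>0\qquad\text{for all } W>0,\ W\ne W^*. \tag{1}$$

The covariance does not appear in eq. 1, so it can be absorbed into a Lyapunov function for $W^{-1}$.

Several ingredients are borrowed. Additive updates of an inverse matrix are mirror descent steps for the log-determinant, familiar from kernel learning [Kulis et al., 2009]. Mirror descent was combined with temporal differences in [Mahadevan and Liu, 2012]. Our eigenvalue comparison is a relative of the contraction property of Riccati maps [Bougerol, 1993]. The safeguard combines the normal map of [Robinson, 1992] with expanding truncations [Chen and Zhu, 1986].

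## 2 The setting

This section fixes the notation, writes the four critics in one form and introduces the new update. We write $X>0$ and $X\ge0$ for positive definite and semidefinite matrices. The space $\mathbb S$ of symmetric $N\times N$ matrices carries the scalar product $\langle X,Y\rangle=\operatorname{tr}XY$ and its norm $\|X\|$. Linear operators on $\mathbb S$ carry the induced norm.

### 2.1 Linear quadratic regulation

The state $x\in\mathbb R^n$ and the response $y\in\mathbb R^m$ determine the next state and the cost,

$$x_+=Ax+By,\qquad r(x,y)=x^\top Qx+y^\top Ry,\qquad Q\ge0,\quad R>0 .$$

The aim is to minimize the total cost. A discount factor can be absorbed into $A$ and $B$. We call the problem *regular* if $(A,B)$ is stabilizable and $(A,Q)$ is observable. The second condition holds whenever $Q>0$.

We use the following classical result [Lancaster and Rodman, 1995]. If $(A,B)$ is stabilizable and $(A,Q)$ is detectable, the Riccati equation

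$$K=Q+A^\top KA-A^\top KB(R+B^\top KB)^{-1}B^\top KA \tag{2}$$

has exactly one solution $K^*\ge0$. The least total cost from $x$ is $x^\top K^*x$. The optimal feedback is $L^*=-(R+B^\top K^*B)^{-1}B^\top K^*A$, and $A+BL^*$ is stable, meaning that its spectral radius is below one. For a regular problem $K^*>0$.

### 2.2 Greedy iteration

A *state critic* (HDP, DHP) has a matrix $W$ of size $N=n$ and is sampled at $z=x$. For it we put

$$G_L=Q+L^\top RL,\quad D_L=A+BL,\quad L(W)=-(R+B^\top WB)^{-1}B^\top WA,\quad W^*=K^* .$$

An *action critic* (ADHDP, ADDHP) has size $N=n+m$ and is sampled at $z=(x,y)$. With $G=\operatorname{diag}(Q,R)$ we put

$$G_L=G,\quad D_L=\begin{pmatrix}I\\L\end{pmatrix}(A\ \ B),\quad L(W)=-W_{yy}^{-1}W_{yx},\quad W^*=G+(A\ \ B)^\top K^*(A\ \ B).$$

In both cases, completing the square shows that for $W>0$ the greedy feedback $L(W)$ is a minimizer:

$$T(W):=G_{L(W)}+D_{L(W)}^\top WD_{L(W)}\ \le\ G_L+D_L^\top WD_L\qquad\text{for all }L. \tag{3}$$

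We call $\Delta(W)=T(W)-W$ the residual. A regular problem has three properties that we need.

1. $W^*>0$, and it is the only positive definite zero of $\Delta$. For action critics, note that $W^*_{yy}>0$, that the Schur complement of this block is $K^*$, and that the Schur complement of any fixed point solves eq. 2.
2. $D_*=D_{L^*}$ is stable, since its nonzero eigenvalues are those of $A+BL^*$.
3. $T$ is smooth, and its derivative at $W^*$ is $\mathcal D:X\mapsto D_*^\top XD_*$. The variation of $L(W)$ drops out because $L(W)$ is a minimizer.

A sample $z$ reveals only part of the residual, through a temporal difference error $\delta$. The resulting correction is $C_z\Delta(W)$, where the operator $C_z$ is given in table 1.

| Critic | Error $\delta$ | Correction | $C_zX$ |
|---|---|---|---|
| HDP, ADHDP | $z^\top\Delta(W)z$ | $\delta\,zz^\top$ | $(z^\top Xz)\,zz^\top$ |
| DHP, ADDHP | $\Delta(W)z$ | $\frac12(\delta z^\top+z\delta^\top)$ | $\frac12(Xzz^\top+zz^\top X)$ |

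Table 1: What one sample says about the residual.

The error is homogeneous in $z$. We may therefore replace $z$ by $z/\max(1,|z|)$ and assume $|z|\le1$, so no moment conditions are needed. Then $C_z$ is self-adjoint on $\mathbb S$, and

$$0\le C_z\le I,\qquad \langle\Delta(W),C_z\Delta(W)\rangle=|\delta|^2 . \tag{4}$$

Write $C_t=C_{z_t}$. The mean $C=E\{C_t\}$ is the covariance, or gain matrix, and we call the sampling *exciting* if $C>0$. Otherwise some direction in $\mathbb S$ is never updated. The classical *direct* rule and its averaged version are

$$W_{t+1}=W_t+\alpha C_t\Delta(W_t)\qquad\text{and}\qquad W_{t+1}=W_t+\alpha C\Delta(W_t). \tag{5}$$

### 2.3 Learning the inverse

We store a symmetric matrix $P_t$, which estimates $P^*=W^{*-1}$. It may become indefinite, so it is clipped before it is inverted. For $\kappa\ge1$ let

$$\mathcal B_\kappa=\{X\in\mathbb S:\ \kappa^{-1}I\le X\le\kappa I\},$$

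and let $\hat P$ be $P$ with its eigenvalues clipped to $[\kappa^{-1},\kappa]$. The set $\mathcal B_\kappa$ is closed under inversion. We write $\kappa_*$ for the least $\kappa$ with $W^*\in\mathcal B_\kappa$. The learner does not know this number.

The *inverse critic* starts from any $P_0\in\mathbb S$ and any $s_0\ge1$. At time $t$ it uses the level $\kappa_t=\lfloor s_t\rfloor$ and the critic $W_t=\hat P_t^{-1}$. It then makes the updates

$$P_{t+1}=P_t-\alpha\Big[\frac{C_t\Delta(W_t)}{2\kappa_t^4}+C_t(P_t-\hat P_t)\Big], \tag{6}$$

$$s_{t+1}=s_t+\frac{|\delta_t|^2}{4\kappa_t^8}. \tag{7}$$

The first term in brackets is a multiple of the correction in table 1. The second is computed from $z_t$ and $P_t$, and vanishes when no eigenvalue is clipped. The inverse critic therefore needs the same information as the direct one. Eq. 7 raises the level as long as errors persist, and we shall see that it does so only finitely often.

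## 3 Adaptive critics

We now go through the four critics in the classification of [Werbos, 1992]. For each we verify table 1 and state what the theorems in appendix B give. Here $L=L(W)$, and $c$ and $\bar c$ are the least and greatest eigenvalues of $C$.

### 3.1 Heuristic Dynamic Programming

HDP models the value function as $x^\top Wx$. With $y=Lx$, its error is

$$\delta=r(x,y)+x_+^\top Wx_+-x^\top Wx=x^\top\Delta(W)x .$$

The sampling is exciting unless some nonzero quadratic form vanishes almost surely. Any distribution with a density will do.

When no clipping occurs, eq. 6 and the Sherman–Morrison formula give

$$W_{t+1}=W_t+\frac{\beta\delta_t}{1-\beta\delta_t\,x_t^\top W_tx_t}\,(W_tx_t)(W_tx_t)^\top,\qquad\beta=\frac{\alpha}{2\kappa_t^4}.$$

The correction still has rank one, but it points along $W_tx_t$ instead of $x_t$. Suppose the problem is regular, the samples are independent with a common exciting distribution, and $0<\alpha\le c/\bar c$. Theorem B.1 then shows that $W_t\to K^*$ and $L(W_t)\to L^*$ geometrically, with probability one. Under the same hypotheses the averaged direct rule can diverge (proposition B.1).

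### 3.2 Dual Heuristic Programming

DHP models the gradient $2Wx$ of the value function. Half the difference between target and model is

$$\delta=Qx+L^\top Ry+D_L^\top Wx_+-Wx=\Delta(W)x .$$

We symmetrize the correction, as in table 1. Since $\langle X,CX\rangle=E\{|Xx|^2\}$, the sampling is exciting exactly when $E\{xx^\top\}>0$. Under this condition theorem B.1 gives the same conclusion as for HDP.

Suppose that independent noise $\zeta$, with mean zero and bounded variance, is added to $x_+$. It changes $\delta$ by $D_L^\top W\zeta$. We have $D_L^\top W=A^\top(W-WB(R+B^\top WB)^{-1}B^\top W)$, so this change has mean zero and size $O(\kappa_t|\zeta|)$. Theorem B.3 covers it.

### 3.3 Action Dependent HDP

ADHDP, or Q-learning, models the Q-function as $z^\top Wz$. The response $y$ is arbitrary. With $z_+=(x_+,Lx_+)=D_Lz$, the error is

$$\delta=r(x,y)+z_+^\top Wz_+-z^\top Wz=z^\top\Delta(W)z .$$

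Only $x$, $y$, $r$ and $x_+$ are used, so here theorem B.1 is a model free result.

The samples may also come from one run of the plant. Let $(A,B)$ be controllable, and let $y_t$ be any fixed stabilizing linear feedback plus nondegenerate Gaussian white noise. The trajectory approaches a stationary ergodic one on which $z_t$ has a density, and theorem B.2 applies.

Plant noise needs more care. Let $\zeta$ be independent and identically distributed, with mean zero and finite fourth moment. It changes $\delta$ by $2\zeta^\top S(Ax+By)+\zeta^\top S\zeta$, where $S\le\kappa_tI$ is the Schur complement of $W_{yy}$. The mean of this change does not depend on $z$, so it cancels between two independent unscaled samples $z$ and $z'$. Put

$$q=\max(1,|z|^2+|z'|^2),\qquad v=(zz^\top-z'z'^\top)/q,\qquad C_tX=\langle v,X\rangle v .$$

The correction $(\delta-\delta')v/q$ equals $C_t\Delta(W_t)$ plus an error with mean zero and variance $O(\kappa_t^2)$. Moreover $0\le C_t\le I$, and $C>0$ if $z$ has a density. Hence theorem B.3 applies. The same device works for HDP.

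### 3.4 Action Dependent DHP

ADDHP models the gradient $2Wz$ of the Q-function, and its error is

$$\delta=Gz+D_L^\top Wz_+-Wz=\Delta(W)z .$$

The sampling is exciting exactly when $E\{zz^\top\}>0$, and theorem B.1 then gives almost sure geometric convergence. Plant noise changes $\delta$ by $(A\ \ B)^\top S\zeta$, which is covered by theorem B.3.

## 4 Conclusions

Greedy adaptive critics converge on LQR problems for every exciting sampling distribution, provided that the corrections are accumulated in the inverse of the critic matrix. Table 2 summarizes the results. The choice of parameter is essential. The direct rule can be locally unstable, and theorem B.4 shows that the inverse is the only parameterization of a state critic that tolerates all gain matrices.

| Result | Data | Problem | Prior knowledge | Convergence |
|---|---|---|---|---|
| Landelius and Knutsson | averaged, $C=I$, $W_0=0$ | controllable | none | deterministic, no rate |
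| Theorem B.1 | independent, any $C>0$ | regular | bound on $\bar c/c$ | almost surely geometric, and in the mean |
| Theorem B.2 | ergodic, any $C>0$ | regular | bound on $\kappa_*$, small step | geometric along the path |
| Theorem B.3 | independent and noisy, any $C>0$ | stabilizable, $Q\ge0$ | none | almost sure |

Table 2: Convergence results for the four critics. The last three rows concern the inverse critic and allow any initial matrix.

The results have limits. The rate constants are conservative, and clipping costs an eigenvalue decomposition. We do not treat multiplicative noise. Our Lyapunov function depends on $C$, so the sampling distribution must settle. Convergence when the sampling policy follows the critic at every step remains open.

## A Matrix tools

This appendix collects three elementary facts.

### A.1 Clipping as a projection

For $P\in\mathbb S$ and $X\in\mathcal B_\kappa$ we have

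$$\langle P-\hat P,\hat P-X\rangle\ge0 . \tag{8}$$

Indeed, in an eigenbasis of $P$ the left side is $\sum_i(p_i-\hat p_i)(\hat p_i-X_{ii})$, and each term is nonnegative. Thus clipping is the nearest point projection on the convex set $\mathcal B_\kappa$, and it is nonexpansive. For $\kappa\ge\kappa_*$ and $W=\hat P^{-1}$ it follows that

$$\|W-W^*\|=\|W(P^*-\hat P)W^*\|\le\kappa^2\|P-P^*\| . \tag{9}$$

### A.2 The log-determinant divergence

Let $h(\lambda)=\lambda-1-\log\lambda$. This function is convex and nonnegative, and it vanishes only at $\lambda=1$. For $X,Y>0$ put

$$d(X,Y)=\operatorname{tr}(Y^{-1}X)-\log\det(Y^{-1}X)-N=\sum_ih\big(\lambda_i(Y^{-1}X)\big).$$

Then $d(X,Y)=d(Y^{-1},X^{-1})$. Expanding the definition gives the three point identity [Chen and Teboulle, 1993]

$$\langle Y^{-1}-Z^{-1},X-Y\rangle=d(X,Y)+d(Y,Z)-d(X,Z). \tag{10}$$

**Lemma A.1** *If $0<Y\le aI$, $0<X\le bI$ and $a\le b$, then $d(X,Y)\ge\|X-Y\|^2/(2ab)$.*

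**Proof.** Put $Y_u=Y+u(X-Y)$ and $\rho=b/a\ge1$, so that $Y_u\le a(1+u(\rho-1))I$ for $0\le u\le1$. The function $u\mapsto d(Y_u,Y)$ and its derivative vanish at $0$. Its second derivative is $\|Y_u^{-1/2}(X-Y)Y_u^{-1/2}\|^2$. By Taylor's formula,

$$d(X,Y)\ge\frac{\|X-Y\|^2}{a^2}\int_0^1\frac{(1-u)\,du}{(1+u(\rho-1))^2}\ge\frac{\|X-Y\|^2}{a^2}\int_0^1\frac{(1-u)\,du}{(1+u(\rho-1))^3}=\frac{\|X-Y\|^2}{2a^2\rho}.\qquad\square$$

### A.3 Prescribing the optimal closed loop

**Lemma A.2** *If $K>0$ and $D^\top KD<K$, there is a controllable problem with $Q>0$ for which $K^*=K$ and $A+BL^*=D$. In particular, every stable $D$ is an optimal closed loop matrix.*

**Proof.** Take $B=I$, $R=\rho I$, $L=-KD/\rho$, $A=D-L$ and $Q=K-D^\top KD-\rho L^\top L$. Then $Q>0$ for large $\rho$. Since $RL+B^\top K(A+BL)=0$, we have $L=L(K)$, and hence $K$ solves eq. 2. For a stable $D$ use $K=\sum_{j\ge0}(D^j)^\top D^j$. $\square$

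## B Proofs for the direct and inverse critics

We first show that a positive definite gain matrix can destabilize the direct rule. We then prove convergence of the inverse critic, and finally that its parameterization is forced.

### B.1 Gain matrices and the direct rule

**Proposition B.1 (Failure of the direct rule)** *Consider the averaged recursion in eq. 5.*

*(a) For HDP with samples uniform on the unit circle, there is a controllable problem with $Q=I$ and $R=1$ on which the recursion started at $W_0=0$ fails to converge for every $\alpha>0$.*

*(b) Fix an exciting distribution and let $\Sigma=E\{zz^\top\}$. In each case below there is a controllable problem with $Q>0$ on which the linearization at $W^*$ has spectral radius above one for every $\alpha>0$:*

- *HDP with $n\ge2$;*
- *DHP with $\Sigma$ not a multiple of $I$;*
- *ADHDP with $n=m=1$;*
- *ADDHP with $n=m=1$ and $\Sigma_{12}\ne0$.*

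**Proof.** (a) Take

$$A=\begin{pmatrix}0&0\\3&0\end{pmatrix},\qquad B=\begin{pmatrix}1\\0\end{pmatrix}.$$

The gain matrix is $CX=(2X+(\operatorname{tr}X)I)/8$. For $W=\operatorname{diag}(w_1,w_2)$ we have $B^\top WA=0$, so $L(W)=0$ and $T(W)=\operatorname{diag}(1+9w_2,1)$. The iterates stay diagonal, and the error $e=(w_1-10,\,w_2-1)^\top$ obeys

$$e_{t+1}=e_t+\frac\alpha8\begin{pmatrix}3&1\\1&3\end{pmatrix}\begin{pmatrix}-1&9\\0&-1\end{pmatrix}e_t=e_t+\frac\alpha8\begin{pmatrix}-3&26\\-1&6\end{pmatrix}e_t .$$

The last matrix has eigenvalues $(3\pm i\sqrt{23})/2$, so both eigenvalues of the iteration lie outside the unit circle. Since $e_0\ne0$, either $|e_t|\to\infty$, or the recursion stops at $w_1=-1$, where $L(W)$ is undefined.

(b) The linearization is $I+\alpha C(\mathcal D-I)$. It is enough to make $\operatorname{tr}(C\mathcal D)>\operatorname{tr}C$, since $C(\mathcal D-I)$ then has an eigenvalue with positive real part. If $D_*=uv^\top$, then $\operatorname{tr}(C\mathcal D)=\langle uu^\top,C(vv^\top)\rangle$. For DHP and ADDHP this equals $(u^\top v)(u^\top\Sigma v)$. For HDP and ADHDP, with $Y=\frac12(uv^\top+vu^\top)$, it equals

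$$E\{(u^\top z)^2(v^\top z)^2\}=\langle Y,CY\rangle\ge\tfrac12c\,|u|^2|v|^2 .$$

For state critics, lemma A.2 allows any $u,v$ with $|u^\top v|<1$. For HDP take $u\perp v$, both long. For DHP take $v$ not an eigenvector of $\Sigma$, and then $u$ with $u^\top v=\frac12$ and $u^\top\Sigma v$ large.

For action critics take $A=Q=1$ and $R=B^2$. Then $u=(1,L^*)^\top$ and $v=(1,B)^\top$. The solution $K^*$ does not depend on $B$, and $u^\top v=1+BL^*=1/(1+K^*)$. As $|B|\to\infty$ we have $|u||v|\to\infty$ and $u^\top\Sigma v=\Sigma_{12}B+O(1)$. A large $B$ of suitable sign settles both cases. $\square$

The instability is local, so no safeguard that is inactive near $W^*$ can remove it.

### B.2 Proof of convergence. Independent samples

Let $\mathcal F_t$ be the history before sample $t$ is drawn, and write $E_t$ for expectation given $\mathcal F_t$.

**Theorem B.1 (Convergence of HDP, DHP, ADHDP and ADDHP)** *Let the problem be regular. Suppose that $E_t\{C_t\}=C$ for a fixed $C>0$ with extreme eigenvalues $c$ and $\bar c$, and let $0<\alpha\le c/\bar c$. Then for every $P_0\in\mathbb S$ and $s_0\ge1$ the inverse critic of eqs. 6 and 7 satisfies*

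$$\limsup_{t\to\infty}\frac1t\log\|W_t-W^*\|<0\quad\text{almost surely},\qquad E\{\|W_t-W^*\|\}\to0 .$$

*Almost surely the level $\kappa_t$ changes only finitely often, and $L(W_t)\to L^*$ geometrically. If the level is instead held at a fixed $\kappa\ge\kappa_*$, then*

$$E\{\|W_t-W^*\|^2\}\le\kappa^4\,\frac{\bar c}{c}\,(1-\alpha c\mu_\kappa)^t\,\|P_0-P^*\|^2, \tag{11}$$

*where $\mu_\kappa>0$ is the constant of lemma B.3.*

In the three lemmas below the problem is regular, and $\theta\in[0,1]$ is a number with $G_L\ge\theta W^*$ for all $L$. The value $\theta=0$ always qualifies. If $Q>0$, so does some $\theta>0$.

**Lemma B.1** *Let $W>0$. Let $w_1\ge\dots\ge w_N$ be the eigenvalues of $W^{*-1}W$, and let $\tau_1\ge\dots\ge\tau_N$ be those of $W^{*-1}T(W)$. Then each $\tau_i$ lies between $1$ and $\theta+(1-\theta)w_i$. In particular $T(W)>0$.*

**Proof.** For $a>0$ write $a'=a+(1-a)\theta=\theta+(1-\theta)a$.

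Let $a\ge1$. Apply eq. 3 to $W$ with $L=L^*$, and subtract $aW^*=a(G_{L^*}+D_*^\top W^*D_*)$. Since $(1-a)G_{L^*}\le(1-a)\theta W^*$, we obtain

$$T(W)-a'W^*\le D_*^\top(W-aW^*)D_* .$$

Choose $a=\max(1,w_i)$. Then $W-aW^*$ has at most $i-1$ positive eigenvalues. Neither the map $X\mapsto D_*^\top XD_*$ nor passing to a smaller matrix can increase their number. Hence $\tau_i\le a'$.

Now let $a\le1$ and $L=L(W)$. Eq. 3 applied to $W^*$ gives $W^*\le G_L+D_L^\top W^*D_L$. Since $(1-a)G_L\ge(1-a)\theta W^*$, we obtain

$$T(W)-a'W^*\ge D_L^\top(W-aW^*)D_L .$$

Choose $a=\min(1,w_i)$. Then $W-aW^*$ has at most $N-i$ negative eigenvalues, and so has the left side. Hence $\tau_i\ge a'$. The two bounds prove the claim. $\square$

**Lemma B.2** *For every $W>0$,*

$$\langle W^{-1}-P^*,\Delta(W)\rangle\ge d(T(W),W)+\theta\,d(W,W^*). \tag{12}$$

*In particular eq. 1 holds.*

**Proof.** By lemma B.1, $\tau_i=1+\lambda_i(w_i-1)$ with $0\le\lambda_i\le1-\theta$. Convexity gives $h(\tau_i)\le(1-\theta)h(w_i)$. Summing over $i$ gives $d(T(W),W^*)\le(1-\theta)d(W,W^*)$. Now use eq. 10 with $X=T(W)$, $Y=W$ and $Z=W^*$. $\square$

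For $\theta=0$, the inequality $d(T(W),W^*)\le d(W,W^*)$ is a form of the data processing inequality for Gaussian distributions.

**Lemma B.3** *Fix $\kappa\ge\kappa_*$. For $P\in\mathbb S$ put*

$$U=\frac{\Delta(\hat P^{-1})}{2\kappa^4},\qquad Z=P-\hat P,\qquad\Psi(P)=U+Z .$$

*Then $\Psi$ is globally Lipschitz, $\Psi(P^*)=0$, and there is $\mu_\kappa\in(0,1)$ such that for all $P\in\mathbb S$*

$$2\langle P-P^*,\Psi(P)\rangle\ge\|\Psi(P)\|^2+\tfrac12\|U\|^2+\mu_\kappa\|P-P^*\|^2 . \tag{13}$$

*If $\theta>0$, one may take $\mu_\kappa=\theta/(4\kappa^6)$.*

**Proof.** The map $X\mapsto\Delta(X^{-1})$ is smooth near the compact convex set $\mathcal B_\kappa$, and clipping is nonexpansive. So $\Psi$ is Lipschitz. It vanishes at $P^*$ because $P^*\in\mathcal B_\kappa$.

Let $W=\hat P^{-1}$. Then $W\le\kappa I\le\kappa^2W^*$, so lemma B.1 gives $T(W)\le\kappa^2W^*\le\kappa^3I$. By lemma A.1,

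$$d(T(W),W)\ge\frac{\|\Delta(W)\|^2}{2\kappa^4},\qquad d(W,W^*)=d(P^*,\hat P)\ge\frac{\|\hat P-P^*\|^2}{2\kappa^2}.$$

Dividing eq. 12 by $2\kappa^4$ therefore gives

$$\langle\hat P-P^*,U\rangle\ge\|U\|^2+\frac{\theta}{4\kappa^6}\|\hat P-P^*\|^2 .$$

By eq. 8 we also have $\langle\hat P-P^*,Z\rangle\ge0$. Writing $P-P^*=(\hat P-P^*)+Z$, we find

$$2\langle P-P^*,U+Z\rangle\ge\|U+Z\|^2+\|U\|^2+\|Z\|^2+\frac{\theta}{2\kappa^6}\|\hat P-P^*\|^2 . \tag{14}$$

Since $\|P-P^*\|^2\le2\|Z\|^2+2\|\hat P-P^*\|^2$, this proves eq. 13 when $\theta>0$.

In general, $P^*$ is the only zero of $X\mapsto\Delta(X^{-1})$ in $\mathcal B_\kappa$. The derivative there is invertible, because $D_*$ is stable and so $\mathcal D-I$ is invertible. By compactness there is $\gamma\in(0,1]$ with $\|U\|\ge\gamma\|\hat P-P^*\|$ for all $P$. Using this on half of the term $\|U\|^2$ in eq. 14 gives eq. 13 with $\mu_\kappa=\gamma^2/4$. $\square$

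**Proof of Theorem B.1.** Define $U_t$ and $\Psi_t$ by the formulas of lemma B.3, with $P=P_t$ and $\kappa=\kappa_t$. By eq. 4 the updates read

$$P_{t+1}=P_t-\alpha C_t\Psi_t,\qquad s_{t+1}=s_t+\langle U_t,C_tU_t\rangle .$$

Put $\|X\|_C^2=\langle X,C^{-1}X\rangle$, $e_t=P_t-P^*$ and $J_t=\|e_t\|_C^2$. Then $cJ_t\le\|e_t\|^2\le\bar cJ_t$. For fixed $t$ all these variables are bounded. Since $C_t^2\le C_t$, every $\mathcal F_t$-measurable $X$ satisfies

$$E_t\{\|C_tX\|_C^2\}\le c^{-1}\langle X,CX\rangle\le(\bar c/c)\|X\|^2 . \tag{15}$$

When $J_{t+1}$ is expanded, the mean of $C_t$ cancels $C^{-1}$ in the cross term. With $\alpha\le c/\bar c$ we get

$$E_t\{J_{t+1}\}\le J_t-\alpha\big(2\langle e_t,\Psi_t\rangle-\|\Psi_t\|^2\big). \tag{16}$$

On the event $\kappa_t\ge\kappa_*$, lemma B.3 turns this into

$$E_t\{J_{t+1}\}\le(1-\alpha c\mu_{\kappa_t})J_t-\tfrac\alpha2\|U_t\|^2 . \tag{17}$$

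For a fixed level, eq. 11 follows from eqs. 17 and 9. The adaptive level is handled in three steps.

*The level becomes large enough.* Let $\nu$ be the first $t$ with $\kappa_t\ge\kappa_*$. For $t<\nu$, the matrices $W_t$ and $\hat P_t$ lie in $\mathcal B_j$, where $j$ is the largest integer strictly below $\kappa_*$. This compact set does not contain $W^*$. Hence there are constants with $0<u\le\|U_t\|\le\bar u$ for $t<\nu$. At such times $s_t$ grows by at least $cu^2$ in conditional mean, and never by more than $\bar u^2$. Therefore

$$cu^2E\{\min(t,\nu)\}\le E\{s_{\min(t,\nu)}\}\le\max(s_0,\ \kappa_*+1+\bar u^2).$$

Letting $t\to\infty$ gives $E\{\nu\}<\infty$. The level never decreases, so eq. 17 holds for all $t\ge\nu$.

*The level stops growing.* For $t<\nu$ we have

$$\|\Psi_t\|^2-2\langle e_t,\Psi_t\rangle\le\|\Psi_t-e_t\|^2=\|U_t-\hat P_t+P^*\|^2\le b$$

for a constant $b$. Together with eqs. 16 and 17, this gives a constant $b'$ such that for all $t$

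$$E_t\{J_{t+1}\}\le J_t-\tfrac\alpha2\|U_t\|^2+b'\,1_{\{t<\nu\}} .$$

Summing over $t$, we find that $s_\infty=\lim s_t$ satisfies

$$E\{s_\infty\}\le s_0+\sum_tE\{\|U_t\|^2\}\le s_0+\frac2\alpha\big(J_0+b'E\{\nu\}\big)<\infty .$$

So almost surely $\kappa_t$ is eventually equal to some integer $k\ge\kappa_*$.

*The error decays.* Fix integers $j\ge0$ and $k\ge\kappa_*$. For $t\ge j$ the events $\Omega_t=\{\kappa_j=\kappa_t=k\}\in\mathcal F_t$ decrease with $t$. Put $\rho_k=1-\alpha c\mu_k$. By eq. 17,

$$E\{J_{t+1}1_{\Omega_{t+1}}\}\le E\{J_{t+1}1_{\Omega_t}\}\le\rho_kE\{J_t1_{\Omega_t}\}.$$

For $\rho_k<\rho<1$ the sum $\sum_t\rho^{-t}J_t1_{\Omega_t}$ thus has finite mean. Hence $J_t=o(\rho^t)$ almost surely on $\bigcap_t\Omega_t$. As $j$ and $k$ vary, these countably many intersections cover an event of probability one. By eq. 9, $W_t\to W^*$ geometrically, and $L(W_t)\to L^*$ geometrically because $L$ is smooth. Finally $\|W_t\|\le\sqrt N\,s_\infty$, which is integrable, so dominated convergence gives convergence in the mean. $\square$

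### B.3 Proof of convergence. One trajectory

The next result is deterministic. For a sequence of samples and an operator $C$ put

$$\omega_{t,M}=\Big\|\frac1M\sum_{i=0}^{M-1}C_{t+i}-C\Big\|,\qquad\omega_M=\limsup_{k\to\infty}\frac1k\sum_{t<k}\omega_{t,M} .$$

For stationary ergodic samples with $C=E\{C_t\}$, the ergodic theorem gives $\omega_M=E\{\omega_{0,M}\}$ almost surely, and this tends to zero as $M\to\infty$. The numbers $\omega_M$ do not change if the samples are perturbed by terms that tend to zero.

**Theorem B.2 (Dependent samples)** *Let the problem be regular and hold the level at $\kappa\ge\kappa_*$. Suppose that $C>0$ and $\omega_M\to0$. Then there is $\alpha_0>0$, depending only on the problem, $\kappa$, $C$ and $(\omega_M)$, such that for every $0<\alpha\le\alpha_0$ and every $P_0\in\mathbb S$, eq. 6 gives*

$$\limsup_{t\to\infty}\frac1t\log\|W_t-W^*\|\le-\frac{\alpha c\mu_\kappa}{4}.$$

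**Proof.** We use a standard averaging argument, with $e_t$ and $J_t$ as before. Since $C$ is a limit of averages of the $C_t$, we have $C\le I$ and so $cJ_t\le\|e_t\|^2\le J_t$. Let $\ell$ be a Lipschitz constant of $\Psi$, and suppose that $\beta=\alpha M\ell\le1$. From $\|e_{t+1}-e_t\|\le\alpha\ell\|e_t\|$ we get

$$\|e_{t+i}-e_t\|\le\big((1+\alpha\ell)^M-1\big)\|e_t\|\le2\beta\|e_t\|,\qquad0\le i\le M . \tag{18}$$

Add $M$ consecutive updates. Replace each $\Psi(P_{t+i})$ by $\Psi(P_t)$, and then the average of the $C_{t+i}$ by $C$. This gives

$$e_{t+M}=e_t-\alpha MC\Psi(P_t)+Y_t,\qquad\|Y_t\|\le\beta(2\beta+\omega_{t,M})\|e_t\| .$$

By eqs. 13 and 18,

$$J_{t+M}\le J_t-\alpha M\mu_\kappa\|e_t\|^2+c^{-1}(2\beta\omega_{t,M}+8\beta^2)\|e_t\|^2\le J_t\exp(\alpha Mg_t),$$

where $g_t=-c\mu_\kappa+(\ell/c)(2\omega_{t,M}+8\beta)$.

The product $\Pi_t=J_tJ_{t+1}\cdots J_{t+M-1}$ therefore satisfies $\Pi_{t+1}\le\Pi_t\exp(\alpha Mg_t)$. Eq. 18 also gives $\|e_{t+M}\|\le3\|e_{t+i}\|$ for $0\le i<M$, so $\|e_{t+M}\|^2\le9\,\Pi_t^{1/M}$. Hence

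$$\limsup_{t\to\infty}\frac1t\log\|e_t\|^2\le\alpha\big[-c\mu_\kappa+(\ell/c)(2\omega_M+8\beta)\big].$$

Choose first $M$ and then $\alpha_0$ so that $\beta\le1$ and the bracket is at most $-c\mu_\kappa/2$. Eq. 9 completes the proof. $\square$

### B.4 Proof of convergence. Noise and singular problems

We now drop observability, so that the optimal critic need not be invertible, and we allow errors $\xi_t\in\mathbb S$ in the corrections. Eqs. 6 and 7 are replaced by

$$P_{t+1}=P_t-\alpha_t\Big[C_t\Big(\frac{\Delta(W_t)+\kappa_t^{-1}I}{2\kappa_t^4}+P_t-\hat P_t\Big)+\xi_t\Big],\qquad\kappa_t=\log(t+3),\quad\alpha_t=(t+1)^{-2/3}. \tag{19}$$

**Theorem B.3 (Noisy targets, any $Q\ge0$)** *Let $(A,B)$ be stabilizable, $Q\ge0$ and $R>0$. Let the $C_t$ be self-adjoint with $0\le C_t\le I$ and $E_t\{C_t\}=C>0$. Suppose that $E_t\{\xi_t\}=0$ and $E_t\{\|\xi_t\|^2\}\le\sigma^2$. Then eq. 2 has a greatest positive semidefinite solution $K^+$, and for every $P_0\in\mathbb S$ eq. 19 gives $W_t\to W^+$ almost surely. Here $W^+$ is formed from $K^+$ as $W^*$ is formed from $K^*$. If $(A,Q)$ is detectable, then $W^+=W^*$.*

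**Proof.** For $0<\varepsilon\le1$, the map $T+\varepsilon I$ is the Bellman map of a regular problem. In that problem $Q$ becomes $Q+\varepsilon I$, and for action critics $R$ also becomes $R+\varepsilon I$. Let $K^\varepsilon$ and $W^\varepsilon$ be its optimal matrices. They represent least total costs, so comparing the instantaneous costs gives

$$W^\varepsilon\ge\varepsilon I,\qquad(\varepsilon'/\varepsilon)W^\varepsilon\le W^{\varepsilon'}\le W^\varepsilon\quad\text{for }0<\varepsilon'\le\varepsilon . \tag{20}$$

As $\varepsilon\to0$, $K^\varepsilon$ decreases to a solution $K^+\ge0$ of eq. 2, and $W^\varepsilon\to W^+$. Let $K\ge0$ be any solution of eq. 2, and let $D$ be the stable optimal closed loop matrix of the perturbed problem. Completing the square gives $K-K^\varepsilon\le D^\top(K-K^\varepsilon)D$. Iterating shows that $K\le K^\varepsilon$. So $K^+$ is the greatest solution.

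Put $P_t^*=(W^{1/\kappa_t})^{-1}$. By eq. 20,

$$0\le P_{t+1}^*-P_t^*\le(\kappa_{t+1}/\kappa_t-1)P_t^*\le(\kappa_{t+1}-\kappa_t)I\le I/(t+3).$$

For large $t$ we have $\kappa_t^{-1}I\le W^{1/\kappa_t}\le W^1\le\kappa_tI$. Lemma B.3 then applies to the perturbed problem with $\theta=\kappa_t^{-2}$ and $\mu=\kappa_t^{-8}/4$. For large $t$ also $2\alpha_t\le c/\bar c$.

Put $J_t=\|P_t-P_t^*\|_C^2$ and $a_t=c\,\alpha_t\kappa_t^{-8}/4$. Eqs. 13 and 15 give

$$E_t\{\|P_{t+1}-P_t^*\|_C^2\}\le(1-a_t)J_t+2\alpha_t^2\sigma^2/c .$$

Moreover,

$$J_{t+1}\le(1+a_t/2)\|P_{t+1}-P_t^*\|_C^2+(1+2/a_t)\|P_{t+1}^*-P_t^*\|_C^2 .$$

Hence, for large $t$,

$$E_t\{J_{t+1}\}\le J_t-\tfrac12a_tJ_t+b_t,\qquad b_t=O(t^{-4/3}\log^8t),$$

with $b_t$ deterministic.

We use the following theorem [Robbins and Siegmund, 1971]. If $J_t,Y_t\ge0$ are adapted, $b_t\ge0$ is summable and $E_t\{J_{t+1}\}\le J_t-Y_t+b_t$, then almost surely $J_t$ converges and $\sum Y_t<\infty$. Since $\sum a_t=\infty$, the limit of $J_t$ must here be zero.

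Clipping is nonexpansive, so $\hat P_t-P_t^*\to0$. Since $P_t^*\ge P_0^*>0$, it follows that $W_t-W^{1/\kappa_t}\to0$. Therefore $W_t\to W^+$. $\square$

### B.5 Uniqueness of the parameterization

Let $\phi$ be a continuously differentiable map from the positive definite matrices to $\mathbb S$, with invertible derivative everywhere. Accumulating the corrections in $\phi(W)$ gives, near $W^*$, the averaged recursion

$$\phi(W_{t+1})=\phi(W_t)+\alpha C\Delta(W_t). \tag{21}$$

**Theorem B.4 (Only the inverse tolerates all gain matrices)** *For state critics with $n\ge2$, the following are equivalent.*

*(a) For every regular problem with $n$ states and every self-adjoint $C>0$ on $\mathbb S$, the linearization of eq. 21 at $W^*$ has spectral radius at most one for some $\alpha>0$.*

*(b) $\phi(W)=S-aW^{-1}$ for a constant matrix $S$ and a constant $a>0$.*

**Proof.** Assume (b), and scale $C$ so that $C\le I$. Near $W^*$, eq. 21 is eq. 6 with $C_t=C$, a fixed level $\kappa>\kappa_*$ and a rescaled step. For a small step, eq. 17 shows that the linearization is a strict contraction in the norm $\|\cdot\|_C$. This gives (a).

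Assume (a). Fix $W>0$ and let $\Phi$ be the derivative of $\phi$ at $W$. By lemma A.2, every $D$ with $D^\top WD<W$ is the optimal closed loop matrix of a regular problem with $W^*=W$. In the variable $\phi$, the linearization is $I+\alpha C(\mathcal D-I)\Phi^{-1}$. By (a),

$$\operatorname{tr}\big[C(\mathcal D-I)\Phi^{-1}\big]\le0 .$$

By continuity this also holds for semidefinite $C$. The choice $C=\langle\Phi Y,\cdot\rangle\,\Phi Y$ gives $\langle\Phi Y,Y-D^\top YD\rangle\ge0$ for all $Y\in\mathbb S$.

Substitute $Y=W^{1/2}XW^{1/2}$ and $D=W^{-1/2}FW^{1/2}$, and define $\Lambda X=W^{1/2}(\Phi Y)W^{1/2}$. Using continuity in $F$, we obtain

$$\langle\Lambda X,\ X-F^\top XF\rangle\ge0 \tag{22}$$

for all $X\in\mathbb S$ and all $F$ of spectral norm at most one.

Let $u$ be a unit vector and put $Y_u=\Lambda(uu^\top)$. Take $X=uu^\top$ and $F=uv^\top$ with $|v|\le1$. Eq. 22 gives $u^\top Y_uu\ge v^\top Y_uv$. So $u$ is an eigenvector of $Y_u$, with eigenvalue $a_u\ge0$.

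Next take a unit vector $w\perp u$, $X=uu^\top+\lambda ww^\top$ and $F=uu^\top$. Eq. 22 gives

$$\lambda\,w^\top Y_uw+\lambda^2w^\top Y_ww\ge0\qquad\text{for all real }\lambda,$$

so $w^\top Y_uw=0$. Hence $Y_u=a_uuu^\top$.

Summing over an orthonormal basis that contains $u$ shows that $(\Lambda I)u=a_uu$. Every unit vector is thus an eigenvector of the matrix $\Lambda I$, so $a_u=a$ does not depend on $u$. The matrices $uu^\top$ span $\mathbb S$ and $\Lambda$ is invertible, so $\Lambda X=aX$ with $a>0$. In the original variables, $\Phi Y=a(W)\,W^{-1}YW^{-1}$.

It follows that the derivative of $\psi(P)=\phi(P^{-1})$ is $-a$ times the identity. In linear coordinates on $\mathbb S$, each component $\psi_i$ therefore depends locally on $p_i$ alone. Since $\dim\mathbb S\ge2$, the function $-a=\partial_1\psi_1=\partial_2\psi_2$ depends locally on $p_1$ alone and also on $p_2$ alone, so it is locally constant. The positive definite cone is connected, so $a$ is constant and $\psi(P)=S-aP$. $\square$
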